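# A short proof of the stabilizer testing bound with limited quantum memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Arunachalam and Schatzki proved that testing $n$-qubit stabilizer states with $k$ qubits of coherent memory takes $\Theta(n-k)$ copies. We give a short, self-contained proof.

1. Every tester needs at least $n-k-10$ copies. The proof is a hybrid argument with one Cauchy–Schwarz inequality, and rests on the fact that a few random vectors are linearly independent. It needs no likelihood ratios, no stochastic orthogonal group and no separate bound for purity testing.
2. At infidelity $\varepsilon$, $48(n-k)+6\lceil 3/\varepsilon\rceil$ copies suffice. We streamline the adaptive strategy of Bittel, Eisert, Gong, Mele and Schatzki by treating a small memory as a full memory with dephasing noise.

## 1 Introduction

Six copies suffice to test whether a state is a stabilizer state, by a result of Gross, Nezami and Walter [GNW21]. Their test stores a whole copy while it waits for the next one. Arunachalam and Schatzki [AS26] showed that this storage is essential: with only $k$ qubits kept between copies, the cost becomes $\Theta(n-k)$. Both halves of their proof are long, which raises two questions.

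> **1.** Is there an elementary reason why each missing qubit of memory costs one copy?
>
> **2.** How little must the six-copy test change to run in a small memory?

### 1.1 Main results

For a pure $n$-qubit state $\psi$, let $\mathcal F(\psi)$ be the maximum of $|\langle\phi|\psi\rangle|^2$ over stabilizer states $\phi$. An *$\varepsilon$-tester* accepts when $\mathcal F(\psi)=1$ and rejects when $\mathcal F(\psi)\le1-\varepsilon$, each with probability at least $2/3$.

**Theorem 1.1 (Testing bounds).** *Let $0\le k\le n$ and $0<\varepsilon<1$.*

*(a) There is an $\varepsilon$-tester with $k$ qubits of memory that uses $48(n-k)+6\lceil3/\varepsilon\rceil$ copies.*

*(b) If $\varepsilon\le1-n^2/2^n$, every $\varepsilon$-tester with $k$ qubits of memory uses at least $n-k-10$ copies. The tester may be adaptive and may keep its memory coherent throughout.*

This contains the main theorem of [AS26, Theorem 1.1], whose bounds for $k<n$ are $O((n-k)/\varepsilon)$ and $\Omega(n-k)$. The range of $\varepsilon$ in (b) is the one used in [AS26, Section 5.2]. Some restriction is necessary, because $\mathcal F\ge2^{-n}$ always.

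**Prior work.** For $k=0$, Hinsche and Helsen [HH25] proved bounds of $O(n)$ and $\Omega(\sqrt n)$. The only proof of $\Omega(n-k)$ that we know is that of [AS26]. It approximates the moments of a random quadratic phase state by a sum over the stochastic orthogonal group. It then estimates partial contractions of pairs of group elements, and repeats the analysis for Haar random states. The resulting bound is about $(n-k)/7$. We keep their hard ensemble and their idea of handling one copy at a time, and remove all three of these steps.

The tester of [AS26] combines partial Bell sampling, a hidden-shift subroutine and an average over random Cliffords. Bittel et al. [BEGMS26] improved its cost to $O(n-k+1/\varepsilon)$, even for mixed inputs. They adaptively disentangle $n-k$ qubits and then test the other $k$. The rate in (a) is theirs, as is the idea of growing the group of diagonal stabilizers by random updates. In our version the update is a single Pauli rotation with no case distinctions. The final test acts on all $n$ qubits, so soundness needs no reduction to a $k$-qubit state.

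**Further results.** The same tools recover the other two results of [AS26]: the purity testing bound (Remark 5.3) and the non-adaptive learning bound (Section 6). Neither is needed for Theorem 1.1.

### 1.2 Proof sketch of testing upper bound

1. **A small memory is a noisy memory.** Storing $n-k$ qubits classically amounts to applying a random Pauli from the group $S$ of $Z$-strings on those qubits. A Bell difference sample $u$ then becomes $w=u+s$, with $s$ uniform in $S$.
2. **Soundness survives.** This noise can only lower the acceptance probability of the six-copy test.
3. **Completeness can be restored.** The noise is harmless if $S$ stabilizes the state up to signs. If $u$ and $s$ anticommute, the rotation $e^{i\pi P_w/4}$ turns the stabilizer $u$ into $s$. After $O(n-k)$ such rotations, all of $S$ is likely to stabilize the state.

### 1.3 Proof sketch of testing lower bound

We replace the copies of a random quadratic phase state $\psi_A$ by maximally mixed states, starting from the first. Hybrid arguments of this kind are standard for streaming lower bounds [KKS15, KP22]. At each step we must show that one copy, after passing through the memory, is almost uncorrelated with the $\ell$ copies still to come.

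As a function of $A$, the vector $|\psi_A\rangle^{\otimes\ell}$ has Fourier frequencies $x_1x_1^\top+\dots+x_\ell x_\ell^\top$. These matrices have rank at most $\ell$. The extra copy shifts a frequency by $xx^\top+yy^\top$ with $x\ne y$, and contributes only if the result is again a frequency. But the shift raises the rank above $\ell$, except with probability $O(2^{\ell-n})$. A weighted Cauchy–Schwarz inequality, of the kind used in privacy amplification [Ren05], turns this into a trace-norm bound of $O(2^{(\ell+k-n)/2})$.

The maximally mixed state is unitarily invariant, so the same conclusion holds for $U|\psi_A\rangle$ for every $U$. A random $U$ supplies the states that must be rejected.

### 1.4 Discussion and open questions

1. ***The leading constant.*** For fixed $\varepsilon$, the coefficient of $n-k$ lies between $1$ and $48$. We have not optimized the tester. Can $1$ be attained?
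2. ***Other ensembles.*** The hybrid argument sees the ensemble only through Section 3.2. What does it give for phase states of higher degree?

## 2 Preliminaries

Throughout, $d=2^n$, $m=n-k$, $\mathcal H=\mathbb C^d$ and $\psi=|\psi\rangle\langle\psi|$. The trace norm and the Hilbert–Schmidt norm satisfy $\|GD\|_1\le\|G\|_2\|D\|_2$.

### 2.1 Paulis and Cliffords

For $u=(x,z)\in\mathbb F_2^{2n}$, let $P_u=i^{x\cdot z}X^xZ^z$ be the Hermitian Pauli operator with label $u$. The product $P_uP_v$ is a phase times $P_{u+v}$. Also $P_uP_v=(-1)^{[u,v]}P_vP_u$, where $[\cdot,\cdot]$ is the symplectic form. Every state expands as $\psi=d^{-1}\sum_y\langle P_y\rangle P_y$, where $\langle P_y\rangle=\operatorname{Tr}[P_y\psi]$.

A subspace $L$ is *Lagrangian* if it equals its symplectic complement $L^\perp$. Any set of pairwise commuting labels lies in a Lagrangian. The Paulis of a Lagrangian have $d$ joint eigenspaces, each of dimension one, and the states arising in this way are the *stabilizer states*. A stabilizer state with Lagrangian $M$ has $\langle P_y\rangle^2=\mathbf 1[y\in M]$.

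Clifford unitaries permute the stabilizer states, so they preserve $\mathcal F$. We use the Cliffords
$$R_w=e^{i\pi P_w/4}=(I+iP_w)/\sqrt2 .$$
The operator $R_wP_yR_w^\dagger$ equals $P_y$ if $[y,w]=0$, and $iP_wP_y$ otherwise. So $R_w$ acts on labels by
$$y\mapsto y+[y,w]\,w. \tag{1}$$

**Fact 2.1.** *For $n\ge5$, a Haar random state has $\mathcal F>n^2/d$ with probability less than $1/12$.*

*Proof.* There are $2^n\prod_{j=1}^n(2^j+1)\le2^{n^2}$ stabilizer states [AG04]. The squared overlap with a fixed state exceeds $n^2/d$ with probability $(1-n^2/d)^{d-1}\le e^{1-n^2}$. A union bound gives $e(2/e)^{n^2}<1/12$. ∎

### 2.2 Fourier analysis

Let $A$ be a uniformly random upper triangular matrix in $\mathbb F_2^{n\times n}$. For symmetric $B\in\mathbb F_2^{n\times n}$, put $\chi_B(A)=(-1)^{\sum_{i\le j}A_{ij}B_{ij}}$. Then
$$\chi_B\chi_{B'}=\chi_{B+B'},\qquad \mathbb E_A\,\chi_B(A)=\mathbf 1[B=0],\qquad \chi_{xx^\top}(A)=(-1)^{x^\top Ax}.$$

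## 3 Technical toolkit

### 3.1 Bell sampling through a small memory

A *Bell sample* [Mon17] is the outcome $b\in\mathbb F_2^{2n}$ of measuring two copies in the basis
$$|\Phi_b\rangle=(P_b\otimes I)\,d^{-1/2}\sum_x|x,x\rangle.$$
A *Bell difference sample* [GNW21] is the sum of two independent Bell samples.

With $k$ qubits of memory we imitate a Bell sample as follows. Store the first $k$ qubits of one copy, and measure the other $m$ in the computational basis, with outcome $z$. When the next copy arrives, prepare $|z\rangle$ in place of the measured qubits and perform the Bell measurement. We call the sum of two independent outcomes of this procedure a *noisy sample*. It costs four copies.

Bell-measuring $|z\rangle$ against $m$ qubits is equivalent to measuring them in the computational basis and tossing $m$ coins. So this is the partial Bell sampling of [AS26], with the missing bits filled in at random. In that form it needs neither ancillas nor adaptivity.

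Let $S\le\mathbb F_2^{2n}$ be the $m$-dimensional space of labels of $Z$-strings on the last $m$ qubits.

**Lemma 3.1.** *A noisy sample is distributed as $u+s$, where $u$ is a Bell difference sample and $s\in S$ is uniform and independent of $u$. Moreover, $\mathbb E(-1)^{[y,u]}=\langle P_y\rangle^4$ for all $y$. For a stabilizer state with Lagrangian $M$, the sample $u$ is uniform on $M$.*

*Proof.* Measuring and re-preparing the last $m$ qubits is the channel $\rho\mapsto\mathbb E_{s\in S}P_s\rho P_s$. Applying $P_s$ to the first copy shifts the Bell outcome by $s$. A sum of two independent uniform elements of $S$ is uniform, which gives the first claim.

Write $P_y^\top=\sigma_yP_y$ with $\sigma_y=\pm1$. Then $|\Phi_b\rangle$ is an eigenvector of $P_y\otimes P_y$ with eigenvalue $\sigma_y(-1)^{[y,b]}$. Hence a Bell sample has $\mathbb E(-1)^{[y,b]}=\sigma_y\langle P_y\rangle^2$, and squaring gives the second claim. For a stabilizer state these Fourier coefficients are $\mathbf 1[y\in M^\perp]$, which are those of the uniform distribution on $M$. ∎

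### 3.2 Quadratic phase states

The states
$$|\psi_A\rangle=d^{-1/2}\sum_{x\in\mathbb F_2^n}(-1)^{x^\top Ax}|x\rangle$$
are stabilizer states, since $Z$ and $CZ$ gates prepare them from $|+\rangle^{\otimes n}$.

Fix $\ell\ge0$. Let $\mu$ be the distribution of $x_1x_1^\top+\dots+x_\ell x_\ell^\top$ for independent uniform $x_i\in\mathbb F_2^n$, and let $\Omega$ be its support. Grouping the tuples $(x_1,\dots,x_\ell)$ by the value of this sum gives
$$|\psi_A\rangle^{\otimes\ell}=\sum_{B\in\Omega}\sqrt{\mu(B)}\,\chi_B(A)\,|e_B\rangle. \tag{2}$$
Here $|e_B\rangle$ is the normalized uniform superposition of the tuples with sum $B$, so these vectors are orthonormal. Such groupings are familiar from hidden subgroup problems [BCD05], and one is used for stabilizer learning in [CCLW26].

**Lemma 3.2.** *If $x\ne y$, then $\Pr_{B\sim\mu}[B+xx^\top+yy^\top\in\Omega]\le2^{\ell+2-n}$.*

*Proof.* The nonzero vectors among $x,y$ are linearly independent, and there is at least one. The vector $x_i$ lies in the span of $x,y,x_1,\dots,x_{i-1}$ with probability at most $2^{i+1-n}$. These probabilities sum to less than $2^{\ell+2-n}$.

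If none of these events occurs, then $B+xx^\top+yy^\top=WW^\top$, where $W$ has $r>\ell$ independent columns. Since $W^\top$ is surjective and $W$ is injective, $WW^\top$ has rank $r$. Every matrix in $\Omega$ has rank at most $\ell$. ∎

**Lemma 3.3.** *Let $V$ be a linear map from $\mathcal H$ to a finite-dimensional Hilbert space. Then*
$$V(\psi_A-I/d)V^\dagger=\sum_\Delta\chi_\Delta(A)f_\Delta,\qquad \sum_\Delta\|f_\Delta\|_2^2\le2\left(\frac{\operatorname{Tr}V^\dagger V}{d}\right)^2,$$
*where $f_\Delta=0$ unless $\Delta=xx^\top+yy^\top$ for some $x\ne y$.*

*Proof.* Put $v_x=V|x\rangle$. Summing over unordered pairs of distinct strings,
$$V(\psi_A-I/d)V^\dagger=\sum_{\{x,y\}}\chi_{xx^\top+yy^\top}(A)\,\frac{v_xv_y^\dagger+v_yv_x^\dagger}{d}.$$
The matrix $xx^\top+yy^\top$ determines $\{x,y\}$: its diagonal is $x+y$, and any column with diagonal entry $1$ equals $x$ or $y$. So each $\Delta$ occurs at most once, and
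$$\sum_\Delta\|f_\Delta\|_2^2\le\frac4{d^2}\sum_{\{x,y\}}\|v_x\|^2\|v_y\|^2\le\frac2{d^2}\Big(\sum_x\|v_x\|^2\Big)^2.\qquad∎$$

### 3.3 Protocols with quantum memory

We use the model of [AS26]. A $t$-copy protocol has a memory $\mathcal M=\mathbb C^{2^k}$ in a fixed initial state. In each round it applies a quantum instrument from $\mathcal H\otimes\mathcal M$ to $\mathcal M$ and records the outcome. The instrument may depend on all earlier outcomes, and the final decision is a function of the outcomes. For continuous outcomes, read the sums below as integrals.

**Fact 3.4.** *Fix a round $i$, and let the first $i-1$ inputs be $I/d$. There are maps $V_j:\mathcal H\to\mathcal M$ with $\sum_jV_j^\dagger V_j=I$, and operators $0\preceq E_j\preceq I$, with the following property. If the $i$th input is $\rho$ and the later inputs are in state $\sigma$, the acceptance probability is*
$$\sum_j\operatorname{Tr}\big[E_j\,(V_j\rho V_j^\dagger\otimes\sigma)\big].$$

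*Proof.* With the earlier inputs fixed, rounds $1,\dots,i$ together form one instrument from the $i$th input to the memory. Let the $V_j$ be its Kraus operators, listed over all outcomes, so that $j$ determines the transcript so far. Given that transcript, the rest of the protocol is a two-outcome measurement of the memory and the later inputs. Let $E_j$ be its accepting element. ∎

## 4 Testing upper bound

In this section we prove Theorem 1.1(a).

### 4.1 The tester

> **Algorithm 1.** Start with $C=I$.
>
> 1. Repeat $12m$ times: draw a noisy sample $w$ from $C|\psi\rangle$ and set $C\leftarrow R_wC$.
> 2. Repeat $\lceil3/\varepsilon\rceil$ times: draw a noisy sample $w$ from $C|\psi\rangle$, measure $P_w$ on each of two fresh copies of $C|\psi\rangle$, and **reject** if the outcomes differ.
> 3. **Accept.**

The Clifford $C$ is stored classically. The algorithm uses $k$ qubits of memory and $48m+6\lceil3/\varepsilon\rceil$ copies.

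### 4.2 Completeness

**Lemma 4.1.** *Let $\phi$ be a stabilizer state with Lagrangian $M$, let $w$ be a noisy sample from $\phi$, and let $M'$ be the Lagrangian of $R_w|\phi\rangle$. Then $M\cap S\subseteq M'\cap S$. If $S\not\subseteq M$, the inclusion is strict with probability at least $1/4$.*

*Proof.* By Lemma 3.1, $w=u+s$ with $u\in M$ and $s\in S$ uniform and independent. Every $y\in M\cap S$ commutes with both $u$ and $s$, so the map (1) fixes it.

If $[u,s]=1$, then $s\notin M$, while (1) sends $u$ to $u+w=s$. So $s\in M'$ and the inclusion is strict. If $S\not\subseteq M$, then $s\notin M=M^\perp$ with probability at least $1/2$. For each such $s$, half of all $u\in M$ have $[u,s]=1$. ∎

Let $\psi$ be a stabilizer state, and let $M$ be the Lagrangian of the current state $C|\psi\rangle$. By Lemma 4.1, the expected number of updates until $S\subseteq M$ is at most $4m$, and the inclusion then persists. By Markov's inequality it holds after Step 1 with probability at least $2/3$. In that case every $w$ in Step 2 lies in $M$, so the two outcomes always agree and the tester accepts.

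### 4.3 Soundness

We first check that the noise can only help. The rest of the proof is the argument of [GNW21].

**Lemma 4.2.** *If $|\phi\rangle=C|\psi\rangle$ has $\mathcal F(\phi)\le1-\varepsilon$, each round of Step 2 rejects with probability at least $3\varepsilon/8$.*

*Proof.* Put $p(y)=\langle P_y\rangle^2/d$, with expectations taken in $\phi$. Since $\phi$ is pure, its Pauli expansion gives
$$\langle P_w\rangle^2=\operatorname{Tr}[\phi P_w\phi P_w]=\sum_y(-1)^{[y,w]}p(y). \tag{3}$$
Taking $w=0$ shows that $p$ is a probability distribution. For a noisy sample $w$, Lemma 3.1 gives
$$\mathbb E_w\langle P_w\rangle^2=\sum_{y\in S^\perp}p(y)\langle P_y\rangle^4\le\sum_yp(y)\langle P_y\rangle^4. \tag{4}$$

If anticommuting Paulis $P,Q$ have expectations $a,b$, then $aP+bQ$ has expectation $a^2+b^2$ and square $(a^2+b^2)I$. Hence $a^2+b^2\le1$. So the labels with $\langle P_y\rangle^2>1/2$ commute pairwise and lie in a Lagrangian $L$.

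The state $\rho=\mathbb E_{v\in L}P_v\phi P_v$ commutes with the Paulis of $L$, so it is a mixture of stabilizer states. Averaging (3) over $L$ therefore gives $p(L)=\operatorname{Tr}[\phi\rho]\le1-\varepsilon$. Thus (4) is at most
$$p(L)+\tfrac14(1-p(L))\le1-\tfrac34\varepsilon.$$
Finally, two independent measurements of $P_w$ disagree with probability $(1-\langle P_w\rangle^2)/2$. ∎

Suppose $\mathcal F(\psi)\le1-\varepsilon$. Lemma 4.2 applies to whichever Clifford Step 1 produces. The tester therefore accepts with probability at most $(1-3\varepsilon/8)^{3/\varepsilon}\le e^{-9/8}<1/3$. This proves Theorem 1.1(a).

## 5 Testing lower bound

### 5.1 One copy through the memory

**Lemma 5.1.** *For every $V:\mathcal H\to\mathcal M$ and $\ell\ge0$, the operator*
$$T_V=\mathbb E_A\big[V(\psi_A-I/d)V^\dagger\otimes\psi_A^{\otimes\ell}\big]$$
*satisfies $\|T_V\|_1\le2^{(\ell+k+3-n)/2}\,\operatorname{Tr}[V^\dagger V]/d$.*

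*Proof.* Insert (2) and Lemma 3.3. Averaging over $A$ keeps only the terms with $\Delta=B+B'$, so
$$T_V=\sum_{B,B'\in\Omega}\sqrt{\mu(B)\mu(B')}\;f_{B+B'}\otimes|e_B\rangle\langle e_{B'}|.$$
Thus $T_V=GD$, where
$$G=\sum_{B,B'\in\Omega}\sqrt{\mu(B)}\;f_{B+B'}\otimes|e_B\rangle\langle e_{B'}|,\qquad D=I_{\mathcal M}\otimes\sum_{B'\in\Omega}\sqrt{\mu(B')}\,|e_{B'}\rangle\langle e_{B'}|.$$
We have $\|D\|_2^2=2^k$. By Lemmas 3.2 and 3.3,
$$\|G\|_2^2=\sum_\Delta\|f_\Delta\|_2^2\,\Pr_{B\sim\mu}[B+\Delta\in\Omega]\le2^{\ell+3-n}\left(\frac{\operatorname{Tr}V^\dagger V}{d}\right)^2.$$
Now use $\|GD\|_1\le\|G\|_2\|D\|_2$. ∎

### 5.2 The hybrid argument

Write $\operatorname{acc}(\rho)$ for the probability that a protocol accepts when every input is $\rho$.

**Theorem 5.2.** *Every $t$-copy protocol with $k$ qubits of memory satisfies*
$$\big|\mathbb E_A\operatorname{acc}(\psi_A)-\operatorname{acc}(I/d)\big|\le4\cdot2^{(t+k-n)/2}.$$

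*Proof.* Let $a_i$ be the acceptance probability, averaged over $A$, when the first $i$ inputs are $I/d$ and the rest are $\psi_A$. We must bound $|a_0-a_t|$. Fact 3.4, with $\ell=t-i$, gives
$$a_{i-1}-a_i=\sum_j\operatorname{Tr}[E_jT_{V_j}].$$
Each $T_{V_j}$ is Hermitian, and it is traceless because $\mathbb E_A\psi_A=I/d$. Hence $|\operatorname{Tr}[E_jT_{V_j}]|\le\frac12\|T_{V_j}\|_1$. Since $\sum_j\operatorname{Tr}V_j^\dagger V_j=d$, Lemma 5.1 yields $|a_{i-1}-a_i|\le2^{(\ell+k+1-n)/2}$. Therefore
$$|a_0-a_t|\le\sum_{\ell=0}^{t-1}2^{(\ell+k+1-n)/2}\le\frac{\sqrt2}{\sqrt2-1}\,2^{(t+k-n)/2}\le4\cdot2^{(t+k-n)/2}.\qquad∎$$

### 5.3 Proof of Theorem 1.1(b)

We may assume $n>10$. Take a $t$-copy $\varepsilon$-tester and a unitary $U$. Applying $U$ to each input before the tester sees it gives another protocol with $k$ qubits of memory. Since $U$ fixes $I/d$, Theorem 5.2 shows that
$$\alpha(U):=\mathbb E_A\operatorname{acc}(U\psi_AU^\dagger)$$
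is within $4\cdot2^{(t+k-n)/2}$ of $\operatorname{acc}(I/d)$, for every $U$.

Completeness gives $\alpha(I)\ge2/3$. For Haar random $U$, the state $U|\psi_A\rangle$ is Haar random. Since $n^2/d\le1-\varepsilon$, soundness and Fact 2.1 give $\mathbb E_U\alpha(U)\le1/3+1/12$. Hence
$$\tfrac14\le\alpha(I)-\mathbb E_U\alpha(U)\le8\cdot2^{(t+k-n)/2},$$
and so $t\ge n-k-10$. This completes the proof of Theorem 1.1. ∎

**Remark 5.3 (Purity testing).** Replace $x^\top Ax$ by a uniformly random Boolean function, $xx^\top$ by the indicator vector of $x$ in $\mathbb F_2^d$, and rank by Hamming weight. The event in Lemma 3.2 then requires a repetition among $x,y,x_1,\dots,x_\ell$, which has probability at most $2\ell^2/d$. The rest of the proof of Theorem 5.2 is unchanged and bounds the advantage by $t^22^{(k-n)/2}$. So distinguishing pure states from $I/d$ takes $\Omega(2^{(n-k)/4})$ copies.

## 6 Non-adaptive learning

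A protocol is *non-adaptive* if its instruments are chosen, possibly at random, before any outcome is seen. We reprove [AS26, Theorem 1.2] with the tools of Section 3. The lower bound is their argument, with Lemma 3.3 supplying the moment estimate. Our learner has a shorter analysis than theirs, but its last step is not computationally efficient.

**Theorem 6.1.** *For $1\le k\le n$, identifying a stabilizer state with probability $2/3$, non-adaptively and with $k$ qubits of memory, takes $\Theta(n^2/k)$ copies.*

### 6.1 Upper bound

By padding with $|0\rangle$ qubits, assume $n\ge6$. Let $M$ be the Lagrangian of $\psi$. Choose $\lceil3n/k\rceil$ independent uniform Cliffords $C_j$, and let $S_j$ be the preimage of $S$ under the action of $C_j$ on labels. Draw $3n$ noisy samples from each $C_j|\psi\rangle$. Pulled back through $C_j$, they are uniform on $M+S_j$. By a union bound over hyperplanes, they span this space except with probability $2^{-n}$.

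Cliffords act transitively on nonzero labels, so each $v\notin M$ satisfies
$$\Pr[v\in M+S_j]\le2^n\,\frac{2^m-1}{4^n-1}\le2^{-k}.$$
Hence $\bigcap_j(M+S_j)=M$ except with probability $4^n2^{-3n}=2^{-n}$.

Knowing $M$ leaves $d$ orthogonal candidates for $\psi$. Measure $6n$ more copies in independent Haar random bases, and output the candidate of largest likelihood. Apply Markov's inequality to the square root of the likelihood ratio. A wrong candidate $\phi$ is then at least as likely as $\psi$ with probability at most
$$\big(d\,\mathbb E_\theta|\langle\theta|\psi\rangle\langle\theta|\phi\rangle|\big)^{6n}=(\pi/4)^{6n}\le4^{-n}.$$
Here $\theta$ is Haar random, and the value $\pi/4$ follows by writing it as a normalized complex Gaussian vector. In total we use $O(n^2/k)$ copies and fail with probability at most $(3n+2)2^{-n}<1/3$.

### 6.2 Lower bound

Run the learner on $\psi_A$, with its random choices fixed so as to maximize its average success probability. Lemma 3.3, with $V$ a row vector, gives
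$$\big(\mathbb E_A\operatorname{Tr}[F\psi_A]^2\big)^{1/2}\le\sqrt3\,\operatorname{Tr}[F]/d \tag{5}$$
for $F\succeq0$ of rank one. The triangle inequality extends this to all $F\succeq0$.

Let $\{E_o\}$ be the fixed POVM of round $i$ on $\mathcal H\otimes\mathcal M$, and let $o_i$ be its outcome. Put $F_o=2^{-k}\operatorname{Tr}_{\mathcal M}E_o$ and $\nu_i(o)=\operatorname{Tr}[F_o]/d$, which is a probability distribution. The memory state is at most $I$, so $\Pr[o\mid A,o_{<i}]\le2^k\operatorname{Tr}[F_o\psi_A]$. Compare the transcript with the product distribution $\prod_i\nu_i$. By Jensen's inequality and (5),
$$I(A;o_1,\dots,o_t)\le\sum_i\mathbb E\log_2\frac{\Pr[o_i\mid A,o_{<i}]}{\nu_i(o_i)}\le\sum_i\log_2\mathbb E\sum_o\frac{\Pr[o\mid A,o_{<i}]^2}{\nu_i(o)}\le t\log_2(3\cdot4^k).$$
Distinct $A$ give distinct states, so Fano's inequality bounds the left side below by $n(n+1)/3-1$. Hence $t=\Omega(n^2/k)$. ∎

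## References

[AG04] S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A* 70, 052328, 2004.

[AS26] S. Arunachalam and L. Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444, 2026.

[BCD05] D. Bacon, A. M. Childs and W. van Dam. From optimal measurement to efficient quantum algorithms for the hidden subgroup problem over semidirect product groups. *FOCS*, 2005.

[BEGMS26] L. Bittel, J. Eisert, W. Gong, A. A. Mele and L. Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.

[CCLW26] R. Chang, M. C. Caro, M. Larocca and M. West. Sample-optimal learning of stabilizer states. arXiv:2609.10974, 2026.

[GNW21] D. Gross, S. Nezami and M. Walter. Schur–Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations. *Commun. Math. Phys.* 385, 1325–1393, 2021.

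[HH25] M. Hinsche and J. Helsen. Single-copy stabilizer testing. *STOC*, 2025.

[KKS15] M. Kapralov, S. Khanna and M. Sudan. Streaming lower bounds for approximating MAX-CUT. *SODA*, 2015.

[KP22] J. Kallaugher and O. Parekh. The quantum and classical streaming complexity of quantum and classical Max-Cut. *FOCS*, 2022.

[Mon17] A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.

[Ren05] R. Renner. *Security of Quantum Key Distribution.* PhD thesis, ETH Zürich, 2005.
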